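# The EP theorem for general LCPs in a subexponential expected number of arithmetic operations

Claude

*Autonomous unpublished manuscript*

**Abstract**

For an arbitrary $n\times n$ matrix, the duality theorem of linear complementarity problems (*LCP*s) in EP form promises one of three objects: a solution, a dual solution, or a certificate that the matrix is not sufficient. Interior point algorithms make a version of this theorem constructive, but they need a threshold $\tilde\kappa$ on the handicap, and their cost grows with it. We give a randomized algorithm that has no threshold and always returns one of the three objects explicitly. For real data its expected number of arithmetic operations and comparisons is $2^{O(n/\log n)}$, a bound that depends on the dimension alone. For integer data of length $L$, a variant takes $2^{O(\sqrt{n\log L})}L^{O(1)}$ expected bit operations. In particular, every *LCP* with a sufficient matrix is solved or proved infeasible within these bounds. We do not obtain a polynomial or a deterministic algorithm.

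**Keywords:** linear complementarity problem, sufficient matrix, EP theorem, subexponential algorithm, randomized algorithm, parametric search.

## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $\mathbf q\in\mathbb R^n$, the *linear complementarity problem* $LCP(M,\mathbf q)$ asks for vectors with

$$-M\mathbf x+\mathbf s=\mathbf q,\qquad \mathbf x\mathbf s=\mathbf 0,\qquad \mathbf x,\mathbf s\ge\mathbf 0, \tag{1}$$

where $\mathbf{xs}$ is the componentwise product. The *dual problem* (*DLCP*) asks for vectors with

$$\mathbf u+M^T\mathbf z=\mathbf 0,\qquad \mathbf q^T\mathbf z=-1,\qquad \mathbf u\mathbf z=\mathbf 0,\qquad \mathbf u,\mathbf z\ge\mathbf 0. \tag{2}$$

Deciding whether (1) is solvable is NP-complete. Nevertheless, the duality theorem of Fukuda and Terlaky [7] has an existentially polynomial-time (EP) form, in the sense of Cameron and Edmonds [2], that holds for every matrix.

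**Theorem 1** (Fukuda, Namiki and Tamura [6]) *For rational $M$ and $\mathbf q$, at least one of the following exists and has polynomial encoding size: a solution of the LCP, a solution of the DLCP, or a certificate that $M$ is not sufficient.*

The criss-cross method finds such an object, but it may need exponentially many pivots. Illés, Nagy and Terlaky [8] gave interior point algorithms in EP form. These take a threshold $\tilde\kappa$, run in time polynomial in $\tilde\kappa$ and the input length, and replace the third alternative by $M\notin\mathcal P_*(\tilde\kappa)$. In one case their evidence for it is indirect.

The handicap of a sufficient matrix can be exponentially large, so a polynomial threshold leaves some sufficient problems unsolved. E.-Nagy and Végh [5] replaced the handicap by its optimum over diagonal scalings. Ma, Végh and Vladu [10] reduced the dependence on it to a square root. Both bounds are still exponential in the worst case.

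Among bounds in terms of $n$ alone, the best published ones that we found for $\mathcal P$-matrices come from unique sink orientations. They are about $1.61^n$ for deterministic and $1.44^n$ for randomized algorithms [14]. Linear programming has the subexponential algorithms of Kalai [9] and of Matoušek, Sharir and Welzl [11]. Their analysis orders subproblems by objective value. Such an order is not available here, since principal pivoting can cycle even for $\mathcal P$-matrices [13].

Our aim is to realize Theorem 1 itself, without a threshold, in a subexponential number of operations that does not depend on the data. Theorem 19 does so with the bound $2^{O(n/\log n)}$. It also gives a better bound for integer data of moderate length.

We take from [9, 11] the idea of fixing random indices and releasing them one at a time. The objective function is replaced by an antisymmetry property of parametric paths (Lemma 8), a continuous relative of the condition on two-dimensional faces in [13, 14]. Independence of the data comes from a nested use of Megiddo's parametric search [12]. The final certificate is obtained from a constructive form of a characterization of sufficiency in [5].

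Section 2 collects facts on matrix classes and faces. Section 3 gives algorithms that solve (1) or prove that $M$ is not a $\mathcal P$-matrix. Section 4 derives the three alternatives of Theorem 1. Three standard tools are stated in the Appendix.

**Notations.** We write $[n]=\{1,\dots,n\}$, $\mathbf e_i$ for a unit vector and $M_{BC}$ for a submatrix. Logarithms have base 2. For integer data, $L\ge n$ is the binary length of $(M,\mathbf q)$.

In Sections 2 and 3 the data lie in $\mathbb K$, which is $\mathbb Q$, $\mathbb R$ or the field $\mathbb R(\varepsilon)$ of rational functions. The sign of a rational function is its sign for all small $\varepsilon>0$. An *operation* is an addition, subtraction, multiplication, division, comparison or fair coin toss. All implied constants are absolute.

## 2 Matrix classes and faces

**Definition 2** *A vector $\mathbf y\ne\mathbf 0$ is a* reversal *of $M$ if $\mathbf y(M\mathbf y)\le\mathbf 0$. It is a* strict reversal *if in addition $\mathbf y(M\mathbf y)\neq\mathbf 0$. The matrix $M$ is* sufficient *[4] if neither $M$ nor $M^T$ has a strict reversal. It is a $\mathcal P$-*matrix *if all its principal minors are positive.*

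**Proposition 3** (see [3, Section 3.3]) *A matrix is a $\mathcal P$-matrix if and only if it has no reversal. In that case (1) is solvable for every $\mathbf q$.* □

We use the solvability statement over $\mathbb R(\varepsilon)$ as well. It follows there by substituting a small real $\varepsilon$, since only finitely many signs are involved.

A *basis* is a set $B\subseteq[n]$. It is *positive* if $\det M_{BB}>0$, where the empty determinant is 1.

**Lemma 4** *From a basis that is not positive, a reversal can be computed in $n^{O(1)}$ operations.*

**Proof:** Add the elements of the basis one at a time. We reach a positive basis $C$ and an index $i$ such that $C\cup\{i\}$ is not positive. Put $y_i=1$, $\mathbf y_C=-M_{CC}^{-1}M_{Ci}$, and $y_l=0$ elsewhere. Then $(M\mathbf y)_C=\mathbf 0$, and $(M\mathbf y)_i$ is the ratio of the two determinants, which is nonpositive. ■

Our procedures test each basis when they first meet it, and return this reversal if it is not positive. So we only need to discuss positive bases.

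The *point* of $B$ for $\mathbf q$ is the unique $(\mathbf x,\mathbf s)$ with $\mathbf s=M\mathbf x+\mathbf q$, $\mathbf s_B=\mathbf 0$ and $x_l=0$ for $l\notin B$. Its *values* are

$$\beta_l(B,\mathbf q)=x_l+s_l\qquad(l\in[n]).$$

They are linear functions of $\mathbf q$.

A *face* is a pair $F=(J,C)$ of disjoint index sets, and its *dimension* is $|J|$. Its bases are the sets $B$ with $B\setminus J=C$. Such a basis *solves* $(F,\mathbf q)$ if its values on $J$ are nonnegative. To *settle* $(F,\mathbf q)$ means to find a solving basis or a reversal of $M$. Problem (1) corresponds to the face $([n],\emptyset)$.

**Corollary 5** *A face of dimension $m$ can be settled in $2^m n^{O(1)}$ operations.*

**Proof:** Enumerate its bases. If all are positive, the Schur complement $M_{JJ}-M_{JC}M_{CC}^{-1}M_{CJ}$ is a $\mathcal P$-matrix. By Proposition 3, one of the bases then solves the face. ■

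We say that $(\mathbf x,\mathbf s)$ *respects* $(F,\mathbf q)$ if $\mathbf s=M\mathbf x+\mathbf q$, $\mathbf s_C=\mathbf 0$ and $x_l=0$ for $l\notin J\cup C$. An index $l$ is *satisfied* if $x_l,s_l\ge0$ and $x_ls_l=0$.

**Lemma 6** *Let two distinct points $(\mathbf x,\mathbf s)$ and $(\mathbf x',\mathbf s')$ respect $(F,\mathbf q)$. Suppose that each $l\in J$ is either satisfied at both points or has $(x_l-x'_l)(s_l-s'_l)\le0$. Then $\mathbf x-\mathbf x'$ is a reversal.*

**Proof:** Since $\mathbf s-\mathbf s'=M(\mathbf x-\mathbf x')$, we have $\mathbf x\ne\mathbf x'$. The product $(x_l-x'_l)(s_l-s'_l)$ vanishes outside $J$. At an index satisfied at both points it equals $-x_ls'_l-x'_ls_l\le0$. ■

## 3 Randomized algorithms in EP form

Suppose that a procedure SOLVE settles every face of dimension at most $m$, for every right-hand side. Let $k\ge1$ and $8k\le m<n$. We use SOLVE to settle faces of dimension up to $m+k$.

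We fix a few variables $x_i$ at zero, solve the remaining face, and release these variables one at a time. Releasing $x_i$ moves the solution along a path, which may be exponentially long. We do not follow it. Instead we look for $k$ indices that keep their status along it, fix those, and jump to its end. If this search fails, it leaves behind many points of the following kind.

**Definition 7** *Let $F=(J,C)$, and let $i,j\in J$ be distinct. An $(i,j)$-*witness *for $(F,\mathbf q)$ is a point that respects $(F,\mathbf q)$, satisfies every index of $J\setminus\{i\}$, and has*

$$x_i\ge0>s_i,\qquad x_j=s_j=0 .$$

The next lemma is the main tool of the analysis.

**Lemma 8** *Let $(\mathbf x,\mathbf s)$ be an $(i,j)$-witness and $(\mathbf x',\mathbf s')$ a $(j,i)$-witness for the same $(F,\mathbf q)$. Then $\mathbf x-\mathbf x'$ is a reversal.*

**Proof:** The points differ because $s_i<0=s'_i$. The product of the differences is $x_is_i\le0$ at $i$ and $x'_js'_j\le0$ at $j$. All other indices of $J$ are satisfied at both points, so Lemma 6 applies. ■

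### 3.1 Releasing a fixed index

We need one subroutine besides SOLVE.

**Crossing problem.** We are given a face $H=(J',C')$ of dimension at most $m$, an index $i\notin J'\cup C'$, an index set $K$ and a number $t_1>0$. Put

$$\mathbf q(t)=\mathbf q+tM\mathbf e_i .$$

A basis solving $(H,\mathbf q(t))$ is *good at $t$* if its values on $K$ are nonnegative, and *bad at $t$* otherwise. We are also given a basis that is good at $0$ and a basis that is bad at $t_1$. The task is to find either a reversal, or $\tau\in[0,t_1]$ and a basis that is good at $\tau$ and has a zero value on $K$.

Any crossing will do, not necessarily the first. Sections 3.3 and 3.4 give two ways of finding one. In all procedures below, a reversal returned by a subroutine is passed on at once.

**Procedure RELEASE**

```
Input:
  a face F = (J, C) with m < |J| ≤ m + k, and an index i ∈ J;
  a basis B solving ((J \ {i}, C), q), with β_i(B, q) < 0.
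begin
  U := J \ {i};
  while |U| ≥ k do
    K := the k smallest elements of U;
    J' := J \ (K ∪ {i});   C' := C ∪ (B ∩ K);
    B⁺ := SOLVE((J', C' ∪ {i}), q);   t₁ := β_i(B⁺, q);
    if t₁ ≤ 0 then
      return the reversal given by the points of B and B⁺;     % (a)
    if the values of B⁺ on K are nonnegative then return B⁺;   % (b)
    solve the crossing problem for H = (J', C'), i, K, t₁
      and the bases B, B⁺ \ {i}, obtaining τ and B';           % (c)
    (x, s) := the point of B' for q(τ);   p := (x + τe_i, s);
    if s_i ≥ 0 then
      return the reversal given by p and the point of B⁺;      % (d)
    j := the smallest index of K with β_j(B', q(τ)) = 0;
    record p as an (i, j)-witness;   U := U \ {j};             % (e)
  end
  fail
end.
```

**Lemma 9** *RELEASE performs at most $n$ iterations. It either settles $(F,\mathbf q)$, or fails having recorded an $(i,j)$-witness for all but $k$ of the indices $j\in J$.*

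**Proof:** We have $|J'|<m$, so the subroutines apply. The points compared in (a) and (d) respect $((J'\cup\{i\},C'),\mathbf q)$ and satisfy all indices of $J'$.

In (a), the $i$th pairs of the two points are $(0,\beta_i(B,\mathbf q))$ and $(t_1,0)$. They differ, and the product of their differences is nonpositive. Lemma 6 gives a reversal.

In (b), all values of $B^+$ on $J$ are nonnegative.

In (c), $B$ is good at 0. Let $(\mathbf x^+,\mathbf s^+)$ be the point of $B^+$ for $\mathbf q$. The point of $B^+\setminus\{i\}$ for $\mathbf q(t_1)$ is $(\mathbf x^+-t_1\mathbf e_i,\mathbf s^+)$, so this basis is bad at $t_1$.

In (d), the points differ, because only that of $B^+$ has a negative value on $K$. The product at $i$ is $(\tau-t_1)s_i\le0$, and Lemma 6 applies.

In (e), the point $p$ respects $(F,\mathbf q)$ and satisfies $J'\cup K=J\setminus\{i\}$. Its $i$th pair is $(\tau,s_i)$ with $\tau\ge0>s_i$, and its $j$th pair is zero. So it is an $(i,j)$-witness.

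Each completed iteration removes one element of $U$. On failure, the indices without a witness form the set $U\cup\{i\}$, which has $k$ elements. ■

### 3.2 Random trials

Let $G=(J,C)$ be a face with $m\le|J|\le m+k$, and let $\pi$ be an ordering of $[n]$.

**Procedure DESCEND$(G,\pi)$**

```
begin
  if |J| = m then return SOLVE(G, q);
  i := the first element of J in the ordering π;
  B := DESCEND((J \ {i}, C), π);      % a failure is passed on
  if β_i(B, q) ≥ 0 then return B;
  return RELEASE(G, i, B)
end.
```

A descent *fails at $G$* if the release belonging to the face $G$ is reached and fails.

Now let $F$ have dimension $m+h$, where $1\le h\le k$. A *tape* consists of a number $\ell\in\{0,\dots,k-1\}$ and three orderings $\pi_0,\pi_1,\pi_2$ of $[n]$.

**Procedure TRIAL**

```
Input: a face F = (J, C) of dimension m + h, and a tape.
begin
  if ℓ ≥ h then stop without result;
  G := F with the first ℓ elements of J, in the ordering π₀, deleted from J;
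  run DESCEND(G, π₁) and DESCEND(G, π₂);
  if ℓ = 0 and the first descent returned a basis then return it;
  if both descents failed at G, and one recorded there an (i, j)-witness
     and the other a (j, i)-witness, then
    return the reversal;              % see Lemma 8
  stop without result
end.
```

For a $\mathcal P$-matrix the first descent would suffice. The second one turns frequent failure into an explicit certificate.

**Lemma 10** *Let $M$ and $\mathbf q$ be arbitrary. Suppose that the subroutines are deterministic, or use independent coins in each call. With a uniformly random tape, TRIAL settles $(F,\mathbf q)$ with probability at least $e^{-24k^2/m}/(4n^3)$.*

**Proof:** Put $\rho=e^{-8k^2/m}$ and $\theta=\rho/(4k)$. For a face $G$ with $m<\dim G\le m+k$, let $\varphi(G,i)$ be the probability that a random descent from $G$ fails at $G$, given that its first index is $i$. Define

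$$X(G)=\{i:\varphi(G,i)\ge\theta\},$$

and call $G$ *crowded* if $|X(G)|\ge4k$.

Suppose first that the face $G$ of the trial is crowded, and write $X=X(G)$. For $i\in X$, a descent starts with $i$ and fails at $G$ with probability at least $\theta/n$. Conditional on this event, let $a_{ij}$ be the probability that it records no $(i,j)$-witness at $G$. In particular $a_{ii}=1$. Lemma 9 gives $\sum_{j\in X}a_{ij}\le k$. The two descents are independent, so the trial finds a reversal with probability at least

$$\frac{\theta^2}{n^2}\sum_{i,j\in X}(1-a_{ij})(1-a_{ji})\ \ge\ \frac{\theta^2}{n^2}\left(|X|^2-2k|X|\right)\ \ge\ \frac{\rho^2}{2n^2}. \tag{3}$$

Next consider a random chain $F=G_0,G_1,\dots,G_h$, where $G_{r+1}$ arises from $G_r$ by deleting a uniformly chosen index $i_r$ from its set $J$. Let $E$ be the event that, for every $r<h$, the face $G_r$ is crowded or $i_r\notin X(G_r)$. Since $4k/m\le1/2$,

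$$\Pr[E]\ge(1-4k/m)^k\ge\rho .$$

*Case 1: with probability at least $\rho/2$, some $G_r$ with $r<h$ is crowded.* Then the face of the trial is crowded with probability at least $\rho/(2k)$. By (3), the trial succeeds with probability at least $\rho^3/(4kn^2)$.

*Case 2: otherwise.* Then, with probability at least $\rho/2$, we have $i_r\notin X(G_r)$ for all $r<h$. View the chain as that of a descent from $F$. For each $r$, the probability that $i_r\notin X(G_r)$ and the descent fails at $G_r$ is at most $\theta$. Hence the descent settles $(F,\mathbf q)$ with probability at least $\rho/2-k\theta=\rho/4$. Since $\ell=0$ with probability $1/k$, the trial succeeds with probability at least $\rho/(4k)$.

Both bounds are at least $\rho^3/(4n^3)$. ■

We apply this construction in levels. For an integer $\lambda\ge1$, put

$$m_j=\lambda(j+20)^2,\qquad k_j=m_j-m_{j-1}=\lambda(2j+39),$$

and let $d$ be the least $j\ge0$ with $m_j\ge n$. Then $d\le\sqrt{n/\lambda}$.

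The procedure $\mathrm{SOLVE}_0$ is the enumeration of Corollary 5. For $1\le j\le d$, the procedure $\mathrm{SOLVE}_j$ handles faces of dimension at most $m_j$. It passes those of dimension at most $m_{j-1}$ to $\mathrm{SOLVE}_{j-1}$. On the others it runs trials with $m=m_{j-1}$, $k=k_j$ and $\mathrm{SOLVE}=\mathrm{SOLVE}_{j-1}$.

We have $m_{j-1}\ge8k_j$ and $k_j^2/m_{j-1}\le(41/20)^2\lambda$. So at every level a trial succeeds with probability at least

$$\gamma=e^{-101\lambda}/(4n^3). \tag{4}$$

### 3.3 Crossings by parametric search

For real data, no number of bisection steps depending only on $n$ is sure to isolate a crossing. Following Megiddo [12], we let SOLVE itself propose the values of $t$ to be examined.

A deterministic procedure is *linear* if it sees $\mathbf q$ only through *tests*. In a test it submits a vector $\mathbf c$ and receives the sign of $\mathbf c^T\mathbf q$. Tests are submitted in batches, called *rounds*, and each test counts as an operation. Points and reversals are stored as affine functions of $\mathbf q$. Thus the numbers that a linear procedure computes depend on $\mathbf q$ only through the signs it has received. The procedure $\mathrm{SOLVE}_0$ is linear and uses one round.

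**Lemma 11** *Let SOLVE be linear, with at most $R$ rounds and at most $W\le2^n$ operations. Suppose that $t_1$ is given as a linear function of $\mathbf q$. Then the crossing problem has a linear procedure with $n^{O(1)}R^2$ rounds and $n^{O(1)}RW$ operations.*

**Proof:** Write $\mathbf a=M\mathbf e_i$. If $t=\mathbf f^T\mathbf q$, we can call SOLVE for $\mathbf q(t)$ by replacing each of its tests $\mathbf c$ by $\mathbf c+(\mathbf c^T\mathbf a)\mathbf f$.

We maintain $t_-<t_+$, both given as linear functions of $\mathbf q$, together with a basis $B_-$ good at $t_-$ and a basis $B_+$ bad at $t_+$. Initially $t_-=0$ and $t_+=t_1$. We simulate SOLVE on $(H,\mathbf q(t))$ with $t$ unspecified. The invariant is that all answers given so far are correct for every $t\in(t_-,t_+)$.

Consider one simulated round. A test with $\mathbf c^T\mathbf a=0$ is answered directly. Every other test has the root

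$$t_{\mathbf c}=-\mathbf c^T\mathbf q/\mathbf c^T\mathbf a ,$$

which is linear in $\mathbf q$. A comparison of two roots is therefore a test. Sort the roots together with $t_-$ and $t_+$, and then test neighbours for equality. By Lemma 20 this takes $O(n^2)$ rounds and $n^{O(1)}W$ operations.

While some roots lie in $(t_-,t_+)$, call SOLVE at their median. If the returned basis is good there, replace $t_-$ and $B_-$. Otherwise replace $t_+$ and $B_+$. After $O(n)$ calls no root remains in the open interval, and the sorted order gives the answers for this round. Summing over the $R$ simulated rounds gives the stated bounds.

When the simulation ends, its output is valid for every $t\in(t_-,t_+)$. If it is a reversal, we return it for the midpoint. Otherwise it is a basis $B'$. Its values are affine in $t$, so it solves $(H,\mathbf q(t))$ on the closed interval.

Compare the point of $B'$ with that of $B_-$ at $t_-$, and with that of $B_+$ at $t_+$. A difference gives a reversal by Lemma 6. If there is none, $B'$ is good at $t_-$ and bad at $t_+$. Consider its values on $K$ that are negative at $t_+$, and let $\tau$ be the smallest of their zeros. Then $(\tau,B')$ is a crossing, and $\tau$ is linear in $\mathbf q$. ■

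The number of rounds is squared at each level, so we can afford only logarithmically many levels. Also, the simulation chooses its right-hand side adaptively. We therefore fix the tapes in advance, in such a way that they work for all right-hand sides at once.

**Theorem 12** *For arbitrary $M\in\mathbb K^{n\times n}$ and $\mathbf q\in\mathbb K^n$, a randomized algorithm finds a basis solving (1), or a reversal of $M$, in an expected number of $2^{O(n/\log n)}$ operations in $\mathbb K$.*

**Proof:** By Corollary 5 we may assume that $n$ is large. Put $\lambda=\lceil4n/\log^2n\rceil$, so that $d\le\frac12\log n$.

At level $j$ we draw a list of $N_j$ independent tapes and use it in every call of $\mathrm{SOLVE}_j$. This procedure runs the $N_j$ trials side by side, merging their rounds. It returns the result of the first successful trial in the list. Call $\mathrm{SOLVE}_j$ *complete* if, for the given $M$, it settles all faces of dimension at most $m_j$ for all $\mathbf q\in\mathbb K^n$.

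Let $R_j$ and $W_j$ bound its rounds and operations. Then $R_0=1$, $W_0=2^{400\lambda}n^{O(1)}$, and $\mathrm{SOLVE}_0$ is complete. Suppose that $\mathrm{SOLVE}_{j-1}$ is fixed and complete, with $R_{j-1},W_{j-1}\le2^n$.

A trial makes $O(n^2)$ subroutine calls. Each of its other decisions involving $\mathbf q$ is a test. By Lemma 11, a trial with a given tape is a linear procedure with at most

$$R_j=n^cR_{j-1}^2 \tag{5}$$

rounds and at most $W'=n^cR_{j-1}W_{j-1}=2^{O(n)}$ operations, for an absolute constant $c$.

*Choice of $N_j$.* Fix a face and a tape, and let $\mathbf q$ vary. By Lemma 21, each round has at most $(2W'+1)^n$ possible answers. So the trial can submit at most $R_jW'(2W'+1)^{nR_j}$ different tests altogether.

There are at most $3^n$ faces and $n(n!)^3$ tapes. Hence all trials of level $j$ take their tests from one family of $2^{O(n^2R_j)}$ vectors. By Lemma 21 again, the signs of these tests divide $\mathbb K^n$ into $2^{O(n^3R_j)}$ classes. On each class, every trial behaves identically.

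For a fixed face and class, (4) shows that all $N_j$ tapes are unsuccessful with probability at most $e^{-\gamma N_j}$. By the union bound, a suitable $N_j=O(n^3R_j/\gamma)$ makes $\mathrm{SOLVE}_j$ complete with probability at least $1-1/(2n)$.

*Cost.* We obtain

$$W_j\le e^{101\lambda}\,n^{O(1)}\,R_jR_{j-1}W_{j-1}.$$

Equation (5) gives $R_j=n^{c(2^j-1)}$. Therefore, for $j\le d$,

$$\log W_j=O\bigl(\lambda(d+1)+2^d\log n\bigr)=O\bigl(n/\log n+\sqrt n\log n\bigr)=O(n/\log n).$$

For large $n$ this also maintains the assumption $R_j,W_j\le2^n$.

With probability at least $1/2$, all levels are complete. We run $\mathrm{SOLVE}_d$ on $([n],\emptyset)$ and evaluate its tests at the given $\mathbf q$. If any call or simulation of some $\mathrm{SOLVE}_j$ ends without a result, we start again with new lists. Each attempt obeys the bound above, every returned object is correct, and the expected number of attempts is at most two. ■

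Section 4 uses this algorithm over $\mathbb R(\varepsilon)$, so we must bound the degrees that occur.

**Lemma 13** *Let $\mathbf q$ be real, and let the entries of $M$ be polynomials of degree at most one in $\varepsilon$. Then the algorithm of Theorem 12 can be carried out in an expected number of $2^{O(n/\log n)}$ real operations.*

**Proof:** Keep all fractions reduced. Let $D_j$ bound the degrees of the numerators and denominators occurring in $\mathrm{SOLVE}_j$. The coefficients of the point of a basis are ratios of minors, and so are the entries arising in Gaussian elimination. They have degree $O(n)$, and $D_0=n^{O(1)}$.

The numbers inside a call or simulation of $\mathrm{SOLVE}_{j-1}$ have degree at most $D_{j-1}$, whatever the right-hand side. Each of $t_-$ and $t_+$ is zero, a value of a basis, or the root of a single simulated test. In particular, degrees do not accumulate from one round to the next.

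The remaining numbers of level $j$ are the coefficients of translated tests, comparisons, crossings, witnesses and reversals. Each is given by a formula of length $n^{O(1)}$ in the numbers just listed and the entries of $M$. Thus $D_j\le n^{O(1)}D_{j-1}$, and $D_d=n^{O(\log n)}$. An operation in $\mathbb R(\varepsilon)$ costs $D_d^{O(1)}$ real operations, which the bound absorbs. ■

### 3.4 Crossings by bisection

Now let the data be integral. Every value has the form $\beta_l(B,\mathbf q)=\mathbf c^T\mathbf q/\det M_{BB}$ with an integer vector $\mathbf c$. By Cramer's rule, we can choose a power of two $\Gamma=2^{O(L)}$ that bounds the absolute values of the entries of $M$, all $\|\mathbf c\|_1$, and all $|\mathbf c^TM\mathbf e_i|$.

A right-hand side has *precision $b$* if it lies in $2^{-b}\mathbb Z^n$ and its entries are at most $2^b$ in absolute value.

**Lemma 14** *If $\mathbf q$ has precision $b$, a crossing problem arising in RELEASE can be solved with $O(b+\log\Gamma)$ calls of SOLVE and $(b+L)^{O(1)}$ further bit operations. The right-hand sides of these calls have precision $b+2\log\Gamma+1$.*

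**Proof:** A zero of a nonconstant function $t\mapsto\beta_l(B,\mathbf q(t))$ is an integer divided by $2^bh$, for some integer $1\le h\le\Gamma$. Distinct zeros of such functions are therefore at least $2^{-b}\Gamma^{-2}$ apart. Also $t_1\le2^b\Gamma$.

Perform binary search on the set consisting of $0$, $t_1$ and the multiples of $2^{-b-1}\Gamma^{-2}$ between them. The calls are made only at these multiples, so they have the stated precision. We obtain consecutive elements $t_-<t_+$, a basis $B_-$ good at $t_-$, and a basis $B_+$ bad at $t_+$.

At most one point of $[t_-,t_+]$ is a zero of a nonconstant value of $B_-$ or $B_+$. Let $\tau$ be that point if it exists, and $t_-$ otherwise. Then both bases solve $(H,\mathbf q(\tau))$, the basis $B_-$ is good at $\tau$, and $B_+$ has a nonpositive value on $K$ there. If their points differ, Lemma 6 gives a reversal. Otherwise $(\tau,B_-)$ is a crossing. ■

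**Theorem 15** *For arbitrary integer $M$ and $\mathbf q$, a randomized algorithm finds a basis solving (1), or a reversal of length $L^{O(1)}$, in an expected number of $2^{O(\sqrt{n\log L})}L^{O(1)}$ bit operations.*

**Proof:** Take $\lambda=\lceil\log L\rceil$. Let $\mathrm{SOLVE}_j$ repeat independent trials until one succeeds, finding crossings by Lemma 14.

The precision grows by $O(L)$ per level, so all numbers have length $L^{O(1)}$. Each trial makes $L^{O(1)}$ calls to the level below. By (4), the expected number of trials in a call is at most $1/\gamma=L^{O(1)}$. Level 0 costs $2^{400\lambda}L^{O(1)}=L^{O(1)}$. The total expected cost is therefore $L^{O(d+1)}$, and $d\le\sqrt{n/\log L}$. ■

## 4 Solving general LCPs without a bound on the handicap

A sufficient matrix may have reversals. So Theorems 12 and 15 do not yet give the alternatives of Theorem 1, and we now close this gap.

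In this section, *subexponential cost* means an expected $2^{O(n/\log n)}$ operations for real data. For integer data it means an expected $2^{O(\sqrt{n\log L})}L^{O(1)}$ bit operations, with output of length $L^{O(1)}$.

### 4.1 The regularized problem

**Lemma 16** *At subexponential cost one can find either a strict reversal of $M$, or a basis $B$ and a number $\varepsilon_0>0$ with the following property. For every $\varepsilon\in(0,\varepsilon_0]$, the basis $B$ solves $LCP(M+\varepsilon I,\mathbf q)$, and each of its values is either positive on this whole interval or identically zero.*

**Proof:** For $\varepsilon>0$, a reversal $\mathbf y$ of $M+\varepsilon I$ satisfies $\mathbf y(M\mathbf y)\le-\varepsilon\,\mathbf y\mathbf y$. It is therefore a strict reversal of $M$.

For real data, apply Lemma 13 to $M+\varepsilon I$. The validity of the output depends on the signs of $O(n)$ known polynomials. Lemma 22 gives an $\varepsilon_0$ such that these signs are constant on $(0,\varepsilon_0]$. If the output is a reversal, substitute $\varepsilon_0$.

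For integer data, consider the determinants $\det(M_{BB}+\varepsilon I)$ and their products with the values of $B$, over all bases $B$. These are integer polynomials with coefficients of absolute value $2^{O(L)}$. By Lemma 22, their signs are constant on $(0,\varepsilon_0]$ for a power of two $\varepsilon_0=2^{-O(L)}$. Apply Theorem 15 to $\varepsilon_0^{-1}M+I$ and $\varepsilon_0^{-1}\mathbf q$. This scaling changes neither the solving bases nor the reversals. ■

Let $(\mathbf x(\varepsilon),\mathbf s(\varepsilon))$ be the point of this basis. Its coordinates are rational functions of $\varepsilon$, computable in polynomial time. If they stay bounded as $\varepsilon\downarrow0$, their limit solves (1).

### 4.2 Dual solutions and explicit certificates

As in [8], linear infeasibility leads directly to the dual problem.

**Lemma 17** *At subexponential cost one can find a solution of the DLCP, a strict reversal of $M^T$, or vectors $\bar{\mathbf x},\bar{\mathbf s}\ge\mathbf 0$ with $\bar{\mathbf s}=M\bar{\mathbf x}+\mathbf q$.*

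**Proof:** Put $A=(M,\,-I)$, and apply Lemma 16 to the problem $LCP(A^TA,A^T\mathbf q)$ of dimension $2n$. A positive semidefinite matrix has no strict reversal, so we obtain a basis.

The corresponding solution $\mathbf w(\varepsilon)$ minimizes $\|A\mathbf w+\mathbf q\|^2+\varepsilon\|\mathbf w\|^2$ over $\mathbf w\ge\mathbf 0$. Its norm is at most that of any minimizer for $\varepsilon=0$. Hence it has a limit $\mathbf w=(\bar{\mathbf x},\bar{\mathbf s})\ge\mathbf 0$, and $\mathbf r=A\mathbf w+\mathbf q$ satisfies $A^T\mathbf r\ge\mathbf 0$ and $\mathbf w^TA^T\mathbf r=0$.

If $\mathbf r=\mathbf 0$, we have the third outcome. Otherwise $\mathbf r\le\mathbf 0$, $M^T\mathbf r\ge\mathbf 0$ and $\mathbf q^T\mathbf r=\|\mathbf r\|^2$. Then $\mathbf z=-\mathbf r/\|\mathbf r\|^2$ and $\mathbf u=-M^T\mathbf z$ are nonnegative, and $\mathbf q^T\mathbf z=-1$. If $\mathbf{uz}=\mathbf 0$, they solve (2). If not, $\mathbf z$ is a strict reversal of $M^T$. ■

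E.-Nagy and Végh [5, Theorem 1.4] proved that a sufficient matrix admits no pair of vectors as in the next lemma. We need to turn such a pair into a certificate.

**Lemma 18** *Suppose that $\mathbf v(M\mathbf v)=\mathbf 0$, and that $\mathbf g=\mathbf v(M\mathbf y)+\mathbf y(M\mathbf v)$ is nonpositive and nonzero. Then a strict reversal of $M$ or of $M^T$ can be found in $n^{O(1)}$ operations, and in polynomial time for rational data.*

**Proof:** A principal pivot on a set $S$ interchanges $x_l$ and $s_l$, for $l\in S$, in the subspace $\{(\mathbf x,\mathbf s):\mathbf s=M\mathbf x\}$. It preserves our hypotheses, and it carries strict reversals of $M$ to strict reversals of the new matrix and back.

The same holds for the transpose. Indeed, the pairs $(\mathbf z,\mathbf z')$ with $\mathbf z'=M^T\mathbf z$ are those for which $\mathbf z^T\mathbf s=\mathbf z'^T\mathbf x$ on that subspace. The pivot replaces $(z_l,z'_l)$ by $(-z'_l,-z_l)$, which preserves the product. So we may pivot freely, and we keep the same letters after each pivot.

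Let $V$ and $N$ be the supports of $\mathbf v$ and $M\mathbf v$. They are disjoint. Repeatedly apply the first applicable rule.

1. If $M_{aa}\ne0$ for some $a\in V$, pivot on $\{a\}$.
2. If $M_{ab}M_{ba}\ne0$ for some $a\in V$ and $b\notin N$, pivot on $\{a,b\}$. This block is nonsingular because $M_{aa}=0$.
3. If exactly one of $M_{ab},M_{ba}$ is nonzero for some $a\in V$ and $b\notin N$, stop. When $M_{ba}\neq0$, the vector $\mathbf x=\mathbf e_b-\frac{1+M_{bb}}{M_{ba}}\mathbf e_a$ satisfies $\mathbf x(M\mathbf x)=-\mathbf e_b$. When $M_{ab}\neq0$, use the same formula for $M^T$.

In rules 1 and 2, the vector $M\mathbf v$ vanishes on the pivot set. Each pivot therefore reduces $|V|$, and there are at most $n$ pivots.

If no rule applies, then $M_{ab}=0$ for all $a\in V$ and $b\notin N$. Let $\hat{\mathbf y}$ agree with $\mathbf y$ on $N$ and vanish elsewhere, so that $(M\hat{\mathbf y})_V=(M\mathbf y)_V$. Choose $\delta>0$ with $\delta|(M\hat{\mathbf y})_b|<|(M\mathbf v)_b|$ for all $b\in N$, and put $\mathbf x=\mathbf v+\delta\hat{\mathbf y}$.

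The product $x_l(M\mathbf x)_l$ equals $\delta g_l$ on $V$ and has the sign of $g_l$ on $N$. Elsewhere both it and $g_l$ vanish. So $\mathbf x$ is a strict reversal. ■

We can now prove the main result.

**Theorem 19** *Let $M\in\mathbb R^{n\times n}$ and $\mathbf q\in\mathbb R^n$ be arbitrary. A randomized algorithm, whose output is always correct, finds one of the following in an expected number of $2^{O(n/\log n)}$ operations:*

*(1) a solution $(\mathbf x,\mathbf s)$ of the LCP;*

*(2) a solution $(\mathbf u,\mathbf z)$ of the DLCP;*

*(3) a strict reversal of $M$ or of $M^T$, which certifies that $M$ is not sufficient.*

*For integer data of length $L$, a second such algorithm finds one of these objects, of length $L^{O(1)}$, in an expected number of $2^{O(\sqrt{n\log L})}L^{O(1)}$ bit operations.*

**Proof:** Apply Lemmas 16 and 17. We are done unless they return a feasible pair $(\bar{\mathbf x},\bar{\mathbf s})$ and a basis $B$ for which $\mathbf x(\varepsilon)$ is unbounded as $\varepsilon\downarrow0$.

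In that case, let $r\ge1$ be the largest order of a pole of $\mathbf x(\varepsilon)$ at zero. Put

$$\mathbf v=\lim_{\varepsilon\downarrow0}\varepsilon^r\mathbf x(\varepsilon),\qquad \mathbf y=\mathbf x(\varepsilon_0)-\bar{\mathbf x}.$$

Then $\mathbf v\ge\mathbf 0$, $\mathbf v\ne\mathbf 0$, $M\mathbf v=\lim_{\varepsilon\downarrow0}\varepsilon^r\mathbf s(\varepsilon)\ge\mathbf 0$, and $\mathbf v(M\mathbf v)=\mathbf 0$.

If $v_a>0$, then $a\in B$ and $x_a(\varepsilon_0)>0$. Hence

$$(M\mathbf y)_a=-\varepsilon_0x_a(\varepsilon_0)-\bar s_a<0 .$$

If $(M\mathbf v)_b>0$, then $b\notin B$, and $y_b=-\bar x_b\le0$. So $\mathbf v(M\mathbf y)+\mathbf y(M\mathbf v)$ is nonpositive and nonzero, and Lemma 18 gives outcome (3). ■

If $M$ is sufficient, outcome (3) cannot occur. The algorithm then solves the *LCP* or proves it infeasible, whatever the handicap.

Compared with Theorem 27 of [8], Theorem 19 needs no threshold, and its third alternative is an explicit certificate of non-sufficiency. The interior point algorithms remain faster when the handicap is polynomially bounded.

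## 5 Summary

The algorithms of Illés, Nagy and Terlaky [8] raise the question of what the EP theorem of Fukuda, Namiki and Tamura costs when no threshold on the handicap is allowed. We have shown that, for every real matrix, one of its three alternatives can be produced explicitly in an expected number of $2^{O(n/\log n)}$ operations. For integer data of polynomial length, the expected bit complexity is $2^{O(\sqrt{n\log n})}$.

These bounds fall short of polynomial time, and the constants in the exponents are large. The gap between the two exponents comes from the squaring of the number of rounds in (5). We do not know how to avoid that squaring, or how to remove the randomization.

## 6 Appendix

We state the three standard facts used in Sections 3.3 and 4.1.

**Lemma 20** (Batcher [1]) *An explicit sorting network sorts $W\ge2$ elements with $O(W\log^2W)$ comparisons, arranged in $O(\log^2W)$ parallel layers.*

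**Lemma 21** (faces of a hyperplane arrangement) *Over an ordered field, $W$ linear functions of $n$ variables have at most $\sum_{i=0}^n2^i\binom Wi\le(2W+1)^n$ sign patterns in $\{-,0,+\}^W$.*

**Lemma 22** (Cauchy's root bound) *Let $f(\varepsilon)=\sum_{i\ge r}a_i\varepsilon^i$ be a real polynomial with $a_r\ne0$. Then $f(\varepsilon)$ has the sign of $a_r$ whenever $0<\varepsilon<|a_r|/(|a_r|+\max_i|a_i|)$.*
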